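# Beyond SO(3) and S₅: The Finite Groups Tracked by One Complex KDA Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Complex KDA (CKDA) combines a signed diagonal gate with one Householder update. Siems et al. (2026) proved that one layer tracks the finite subgroups of $SO(3)$, and that under finite reachability and non-expansion it cannot track $S_5$. We turn these two results into a classification. With several heads, one layer tracks every finite subgroup of $SO(4)$ and every wreath product $D_m\wr\mathbb Z_2$. Conversely, suppose a finite-state layer has at most one non-real eigenvalue pair on the unit circle in each head transition, with no bound on norms or dimensions. Then every group it tracks embeds, modulo the 2-part of its Frattini subgroup, in a product of copies of $A_5$, $S_4$ and $D_m\wr\mathbb Z_2$. This gives an exact criterion whenever the Frattini subgroup has odd order. For Gated DeltaProduct$_2$ we obtain an exact criterion for all finite groups. It shows that one CKDA layer tracks strictly more groups than one Gated DeltaProduct$_2$ layer.

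## 1 Introduction

The transition matrices of a linear RNN determine which computations it can sustain over arbitrarily long inputs. Group-word problems make this precise: the model reads elements of a finite group and must output their running product. For CKDA, Siems et al. (2026, Thms. 3 and 4) give a family of groups that one layer can track and one group that it cannot. This leaves open groups as small as $SL(2,3)$ and the Frobenius groups $F_{20}=\mathbb Z_5\rtimes\mathbb Z_4$ and $F_{21}=\mathbb Z_7\rtimes\mathbb Z_3$.

Later criteria concern heads of prescribed dimension with unrestricted orthogonal transitions (Jia, 2026; Rochau, 2026). CKDA heads have restricted transitions but may have any dimension, so those criteria do not decide these cases. Our contributions are:

- One CKDA layer tracks all finite subgroups of $SO(4)$ and all groups $D_m\wr\mathbb Z_2$ (Theorem 1).
- Up to a Frattini 2-subgroup, these constructions account for every trackable group, even if expansive transitions are allowed (Theorem 2). The smallest group that cannot be tracked has order 21, and $A_5$ is the only nonabelian simple group that can (Corollary 3).
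- We determine all groups tracked by one Gated DeltaProduct$_2$ layer. They form a proper subclass of those tracked by CKDA (Theorem 4).

## 2 Background & Related Work

**Linear RNNs and tracking.** A layer consists of finitely many independent heads, each with a fixed initial state and an exact update
$$\mathbf S_t=\mathbf A_{g_t}\mathbf S_{t-1}+\mathbf B_{g_t}.$$
Inputs range over all elements of a finite group $G$. The layer *tracks* $G$ if a fixed function of the joint state equals $g_t\cdots g_1$ for every word. As in the $S_5$ obstruction of Siems et al. (2026), tracking always includes *finite reachability*: each head visits only finitely many states.

**Transition families.** CKDA uses $(\mathbf I-\beta\mathbf k\mathbf k^\top)\operatorname{Diag}(\boldsymbol\alpha)$ with a unit key $\mathbf k$, $\beta\in[0,2]$ and $\boldsymbol\alpha\in[-1,1]^n$. Gated DeltaProduct$_k$ (Siems et al., 2025) multiplies $k$ factors $\mathbf I-\beta_j\mathbf k_j\mathbf k_j^\top$ by a scalar in $[0,1]$. A layer is a *one-pair layer* if every head transition has at most one non-real conjugate eigenvalue pair on the unit circle, counted with multiplicity. This includes Gated DeltaProduct$_3$, and CKDA even with unrestricted real $\beta$ and $\boldsymbol\alpha$ (Siems et al., 2026, Apps. A.3 and C.6).

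**Heads of bounded dimension.** Shakerinava et al. (2026) characterize the groups tracked by diagonal models. Jia (2026) characterizes those tracked by $SO(3)$ and $SU(2)$ heads. That work also finds the perfect ones, proves that odd Sylow subgroups are abelian, and excludes $F_{20}$ for $SO(4)$ heads. Rochau (2026) gives a general criterion in terms of block sizes and depth. Howe (2026) relates Householder counts to reflection length in a faithful representation. Our obstruction assumes neither a dimension bound nor a faithful representation.

**Group theory.** We use the classifications of finite rotation groups (Lange and Mikhaîlova, 2016) and unitary reflection groups (Shephard and Todd, 1954). Theorem 4 is proved mainly by examining two-generator subgroups. This is in the spirit of the two-variable bases for the laws of $S_4$ (Cossey, Macdonald and Street, 1969) and $A_5$ (Bryant and Powell, 1969).

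## 3 Motivation: From One Head to Two

Identify $\mathbb R^4$ with the quaternions and $SU(2)$ with the unit quaternions. The reflection with unit normal $\varepsilon$ is $\mathbf H_\varepsilon z=-\varepsilon\bar z\varepsilon$. For $q\in SU(2)$,
$$\mathbf H_{q\varepsilon}\mathbf H_\varepsilon\,z=q\,z\,(\bar\varepsilon q\varepsilon).\tag{1}$$
With $\varepsilon=1$, this is the form of transition used in the $A_5$ tracker of Siems et al. (2026). A single such head records a left and a right product, but only up to a common sign.

Now run two heads with the same right multipliers and different left multipliers. Dividing their states cancels the right product and returns the quotient of the left products, including its sign. Equation (1) permits this when the left multipliers differ by conjugating some letters with a half-turn. A chain of such comparisons moves the icosahedral axes into a dihedral configuration, which planar heads can track. We thereby recover $SL(2,5)$, and not only its quotient $A_5$.

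## 4 State-Tracking Expressivity

A group *divides* another if it is a quotient of a subgroup. We write $D_m$ for the dihedral group of order $2m$, and use two classes of finite groups.

- $\mathcal Q$ consists of the divisors of finite products of finite subgroups of $SU(2)$. Using $SO(4)$ instead gives the same class, because $SU(2)\subset SO(4)=SU(2)^2/\{\pm(1,1)\}$.
- $\mathcal W$ consists of the divisors of finite products of members of $\mathcal Q$ and groups $D_m\wr\mathbb Z_2$.

The Frattini subgroup $\Phi(G)$ is the intersection of the maximal subgroups of $G$. It is nilpotent, so its Sylow 2-subgroup $\Phi_2(G)$ is normal in $G$.

**Single-layer expressivity.**

**Theorem 1 (Constructions).** *One CKDA layer tracks every $G\in\mathcal W$. The heads have dimension at most four, orthogonal transitions and no additive term. Each gate has at most two negative entries, and at most one if $G\in\mathcal Q$.*

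These layers are therefore also DeltaProduct$_3$ and DeltaProduct$_2$ layers, respectively.

*Proof sketch.* Section 3 handles $\mathcal Q$. In $D_m\wr\mathbb Z_2$, the translation part of a product depends linearly on those of the letters. Each letter's translation can thus be computed in its own heads, in a basis adapted to that letter. See Appendix A.

**Limits of a single layer.**

**Theorem 2 (Classification).** *If a one-pair layer tracks $G$, then for some $r$ and some odd $m$,*
$$G/\Phi_2(G)\ \hookrightarrow\ \bigl(A_5\times S_4\times(D_m\wr\mathbb Z_2)\bigr)^r.\tag{2}$$
*No assumption is made on norms, dimensions or additive terms. If $|\Phi(G)|$ is odd, then (2) is also sufficient for tracking by one CKDA layer, and by one Gated DeltaProduct$_3$ layer.*

*Proof sketch.* We extract a finite orthogonal group that maps onto $G$. In it, every square of $G$ has a lift that moves at most a plane in each head. The subgroups generated by such lifts of odd order determine how $G$ acts on its chief factors. These actions give the embedding. See Appendix B.

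**Corollary 3.** *The following hold for one CKDA layer, and equally for one-pair layers.*

1. *A group of odd order is trackable if and only if it is abelian.*
2. *A perfect group is trackable if and only if it is a quotient of some $SL(2,5)^r$.*
3. *Every group of order at most 20 is trackable, and $F_{21}$ is not.*

**Comparison with DeltaProduct$_2$.**

**Theorem 4 (Two reflections).** *For every finite group $G$, the following are equivalent:*

1. *One Gated DeltaProduct$_2$ layer tracks $G$.*
2. *One CKDA layer with at most one negative entry per gate tracks $G$.*
3. *$G\in\mathcal Q$.*

*Hence one CKDA layer tracks every group that one Gated DeltaProduct$_2$ layer tracks. The inclusion is strict, as $F_{20}$ shows.*

*Proof sketch.* Now every element has a lift that moves at most a plane. Two planes span at most four dimensions, so all two-generator subgroups lie in $\mathcal Q$. Appendix C passes from these subgroups to $G$.

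## 5 Conclusion

The groups available to one CKDA layer are governed by four-dimensional geometry, however large its heads are. A second negative gate entry is exactly what separates CKDA from DeltaProduct$_2$.

**Limitations.** Our constructions use several heads, whereas the earlier $SO(3)$ constructions use one. All results assume exact arithmetic and finite reachability. When $|\Phi(G)|$ is even, (2) is necessary but not sufficient (Appendix B.5).

**Future Work.** It remains to describe the possible Frattini 2-subgroups, and in particular the 2-groups that one CKDA layer tracks.

# Supplementary Material

Appendix A proves Theorem 1. Appendix B proves Theorem 2 and Corollary 3. Appendix C proves Theorem 4.

**Notation.** A *rotation* is an orthogonal map $\mathbf R$ with $\operatorname{rank}(\mathbf R-\mathbf I)=2$, and its *plane* is $\operatorname{im}(\mathbf R-\mathbf I)$. The group $B_2$ consists of the eight $2\times2$ signed permutation matrices, so $D_m\wr\mathbb Z_2=\mathbb Z_m^2\rtimes B_2$. For $b\in B_2$, the underlying permutation matrix is $|b|$.

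The finite subgroups of $SU(2)$ are the cyclic and binary dihedral groups and the binary polyhedral groups $2T$, $2O$ and $2I\cong SL(2,5)$. We write $F(G)$ for the Fitting subgroup, $O_2(G)$ for the largest normal 2-subgroup, and $[x,a]=xax^{-1}a^{-1}$. Textbook results on finite groups are used by name.

## A Constructions

Let $\varphi$ label the letters of a finite alphabet by elements of a finite group, and put $\varphi(a_1\cdots a_t)=\varphi(a_t)\cdots\varphi(a_1)$. We use heads that start at $\mathbf I$, have no additive term, and whose transitions generate a finite group. Each transition is a reflection times a sign matrix, and the sign matrices of a head are diagonal in one orthonormal basis.

Call $\varphi$ *computable* if $\varphi(w)$ is a function of the states of finitely many such heads. Call a group *admissible* if all labellings into it are computable. Admissible groups are tracked. Admissibility passes to subgroups, to quotients by lifting the labels, and to direct products by collecting heads.

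Dihedral groups are admissible, since each element of $O(2)$ is a reflection or a reflection times $\operatorname{Diag}(1,-1)$.

### A.1 Subgroups of SU(2)

**Lemma 5 (Commuting squares).** *A finite group whose squares commute divides a product of dihedral groups. It is therefore admissible and lies in $\mathcal Q$.*

*Proof.* The squares generate an abelian normal subgroup $A$, and $Q=G/A$ is an elementary abelian 2-group, of order $q$ say. By the Kaloujnine–Krasner theorem, $G$ embeds in $A\wr Q$, and hence in a power of some $\mathbb Z_m\wr Q$.

The $q$ sign characters embed $\mathbb Z[Q]$ as a lattice $L$ with $q\mathbb Z^q\subset L\subset\mathbb Z^q$. So $\mathbb Z_m[Q]=L/mL$ is a quotient of the submodule $L/mq\mathbb Z^q$ of $\mathbb Z_{mq}^q$. Finally, $\mathbb Z_{mq}^q\rtimes Q$ embeds in $D_{mq}^q$. ∎

**Lemma 6 (Conjugating letters).** *Let $\varphi,\psi$ be labellings into finite subgroups of $SU(2)$, and let $u$ be a pure unit quaternion. Suppose $\psi(a)=\bar\varepsilon_a\varphi(a)\varepsilon_a$ with $\varepsilon_a\in\{1,u\}$ for every letter $a$. Then $\varphi$ is computable if and only if $\psi$ is.*

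*Proof.* Use two heads with transitions $z\mapsto\varphi(a)z\psi(a)$ and $z\mapsto\psi(a)z\psi(a)$. Both generate finite groups. By (1), their gates can be taken among $\mathbf H_1$ and $\mathbf H_u$. These are coordinate reflections in any orthonormal basis containing $1$ and $u$. If $\mathbf S,\mathbf S'$ are the two states after $w$, then $\mathbf S\mathbf S'^{-1}$ is left multiplication by $\varphi(w)\psi(w)^{-1}$. ∎

**Proposition 7.** *Every finite subgroup $K$ of $SU(2)$ is admissible, with at most one negative entry per gate.*

*Proof.* Lemma 5 covers the cyclic and binary dihedral groups. Since $2T\subset2O$, we may assume $K=2O$ or $2I$, and set $n=4$ or $5$ respectively.

The groups $S_4$ and $A_5$ are generated by half-turns, so $K$ is generated by pure unit quaternions. By repeated use of Lemma 6, we may conjugate each label separately by any element of $K$.

Choose pure unit quaternions $\xi,\eta,\nu$ along symmetry axes of orders $n,3,2$, with $\nu\perp\xi$. This is possible because the rotation group contains $D_n$. Axes of the same order are conjugate, so we can move every label onto one of these three axes.

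Apply Lemma 6 once more, conjugating the labels on the axis $\eta$ by $u=(\xi+\eta)/\|\xi+\eta\|$. This moves them to the axis $\xi$. All labels now lie in the binary dihedral group $\langle\exp(\pi\xi/(3n)),\nu\rangle$, which is admissible. ∎

### A.2 Wreath products

**Proposition 8.** *Every $\mathbb Z_m^2\rtimes B_2$ is admissible, with at most two negative entries per gate.*

*Proof.* Lift a labelling to $a\mapsto(c(a),b(a))\in\mathbb Z^2\rtimes B_2$. Since $B_2\cong D_4$, the product $b(w)$ is computable. With $b$ fixed, the translation part $c(w)$ depends linearly on $c$. It suffices to compute $2c(w)$ modulo $M=2m$.

*One translation on one letter.* Suppose $c(a_0)=\mathbf e_j$ and $c$ vanishes on all other letters. Let $\mathbf P$ be the coordinate swap, and assume $b(a_0)\ne\pm\mathbf P$. With $\zeta=e^{2\pi i/M}$, the group $\mathbb Z_M^2\rtimes B_2$ acts faithfully on $\mathbb C^2=\mathbb R^4$ by
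$$\tau_v(z_1,z_2)=(\zeta^{v_1}z_1,\zeta^{v_2}z_2),\qquad \hat b(x+iy)=|b|x+i\,by.\tag{3}$$

Let $\kappa\in B_2$ negate coordinate $j$, and put $d=\kappa b(a_0)$. Then $d$ is diagonal or $\pm\mathbf P$. Use the basis $(1,\pm1)/\sqrt2$ in the $x$-plane and an orthonormal eigenbasis of $d$ in the $y$-plane.

The transition of $a_0$ is $(\tau_{\mathbf e_j}\hat\kappa)\,\hat d$. The first factor is the reflection $z_j\mapsto\zeta\bar z_j$. The second is diagonal with at most two negative entries.

For any other letter, write $b(a)=\mathbf H\mathbf D$. Here $\mathbf H$ is a planar reflection, and $\mathbf D$ is the identity or a coordinate reflection in the chosen basis. The transition $(\mathbf I\oplus\mathbf H)(|b(a)|\oplus\mathbf D)$ then has the required form. So one head computes $c(w)$ modulo $M$.

*The remaining letters.* Suppose $b(a_0)=\pm\mathbf P$. The matrix $\mathbf J=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ normalizes $B_2$, diagonalizes $\mathbf P$, and satisfies $\mathbf J^2=2\mathbf I$. Apply the previous step to the labelling $\mathbf Jb\mathbf J^{-1}$ and multiply the output by $\mathbf J$. This handles $c(a_0)=\mathbf J\mathbf e_j$ for the original $b$.

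Since $2\mathbb Z^2\subset\mathbf J\mathbb Z^2$, every $2c$ is an integer combination of the cases treated. ∎

Propositions 7 and 8 prove Theorem 1. All entries can be chosen algebraic, and a fixed query distinguishes the states of each head (Siems et al., 2026, App. B.3). The constructions therefore meet the datatype and readout conventions of that paper.

## B The obstruction

### B.1 Thin lifts

A *cover* of $G$ is a finite group $\Gamma\subset O(n_1)\times\dots\times O(n_H)$ with a surjective homomorphism $\pi:\Gamma\to G$. We still call the factors heads. An element $\gamma$ is *thin* if $\operatorname{rank}(\gamma_h-\mathbf I)\le2$ in every head $h$. Powers and conjugates of thin elements are thin.

For $j=1,2$, let $\mathcal T_j$ be the class of groups with a cover in which every $g^j$ has a thin lift. Both classes are closed under division, and $\mathcal T_1\subset\mathcal T_2$. Elements of odd order are squares. So in $\mathcal T_2$, every $p$-element with $p$ odd has a thin lift of $p$-power order.

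**Lemma 9 (Reduction without non-expansion).** *Suppose a layer tracks $G$, and each transition has at most two eigenvalues $\lambda$ with $|\lambda|=1$ and $\lambda^j\ne1$, counted with multiplicity. Then $G\in\mathcal T_j$.*

Like Siems et al. (2026, App. C.5), we use a minimal idempotent, a standard device of semigroup theory. Without non-expansion its image need not be invariant, so we compress to it and keep only a rank bound.

*Proof.* Treat each state column as a separate head. Write its affine updates as linear maps on vectors $(1,s)$, and restrict them to the span of the reachable such vectors. This adds no eigenvalue other than $1$.

Let $\mathbf M_g$ be the direct sum of these maps over all heads. By finite reachability, they generate a finite monoid $\mathcal M$. Decoding the image of the initial state gives a homomorphism $\pi:\mathcal M\to G$ with $\pi(\mathbf M_g)=g$. It sends idempotents to $1$.

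Write $\mathbf M^\omega$ for the idempotent power of $\mathbf M$, and choose an idempotent $\mathbf E\in\mathcal M$ of least rank. For $\mathbf M\in\Gamma:=\mathbf E\mathcal M\mathbf E$, we have $\mathbf E\mathbf M^\omega=\mathbf M^\omega\mathbf E=\mathbf M^\omega$, so minimality gives $\mathbf M^\omega=\mathbf E$. Hence $\Gamma$ is a group acting faithfully on $\operatorname{im}\mathbf E$, and it maps onto $G$. Averaging an inner product in each head makes it a cover.

Put $\mathbf X=\mathbf E\mathbf M_g^\omega\mathbf M_g^j\mathbf E$ and $\mathbf Y=\mathbf E\mathbf M_g^\omega\mathbf E$. On $\operatorname{im}\mathbf M_g^\omega$, the map $\mathbf M_g$ has finite order, so it is diagonalizable with unimodular eigenvalues. Thus $\mathbf M_g^\omega(\mathbf M_g^j-\mathbf I)$ has rank at most two in each head, and so does $\mathbf X-\mathbf Y$. Therefore $\mathbf X\mathbf Y^{-1}\in\Gamma$ is a thin lift of $g^j$. ∎

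**Lemma 10 (Two thin elements).** *If $a,b\in G$ have thin lifts, then $\langle a,b\rangle\in\mathcal Q$.*

*Proof.* In each head, the lifts preserve the sum of the spaces they move and fix its orthogonal complement. If this sum has dimension four, both lifts are rotations and lie in $SO(4)$. Otherwise, embed $O(3)$ in $SO(4)$ by $\mathbf X\mapsto\mathbf X\oplus\det\mathbf X$. Now pass to the double cover $SU(2)^2$ in each head. ∎

A rotation of $\mathbb R^4$ through $\theta$ is conjugate in $SO(4)$ to $z\mapsto e^{i\theta/2}ze^{i\theta/2}$. Hence:

**(R)** A rotation through $\theta$ has a lift to $SU(2)^2$ whose two coordinates both have real part $\cos(\theta/2)$.

Parts 1 and 2 of the next lemma are elementary; compare Jia (2026).

**Lemma 11 (Properties of $\mathcal Q$).** *Let $Y\in\mathcal Q$.*

1. *If $|Y|$ is odd, then $Y$ is abelian. If $Y$ is a 2-group, its squares commute.*
2. *Squares centralize every chief factor of odd order.*
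3. *Suppose $Y$ is solvable, $a\in Y$ has odd order, $x\in O_2(Y)$ and $r=[x,a]$. Then $[x,a^3]=1$, $r^4=1$ and $r^2\in Z(Y)$. Every 2-element $c$ that commutes with $a$ commutes with $r$.*

*Proof.* Write $Y=K/L$ with $K\subset SU(2)^s$ finite of least order, and let $K_j$ be the coordinate projections of $K$. Minimality gives $L\subset\Phi(K)$. So $K$ has the same prime divisors as $Y$ and is solvable if $Y$ is. By Gaschütz's theorem, $O_2(K)$ maps onto $O_2(Y)$.

Parts 1 and 2 hold in every $K_j$ by inspection. Hence they hold in $K$ and in $Y$.

For part 3, lift $x$ into $O_2(K)$. Lift $ac$ and take its odd part and 2-part as commuting lifts of $a$ and $c$. If $K_j$ is cyclic or binary dihedral, its odd-order elements centralize $O_2(K_j)$, so $r_j=1$.

Otherwise $K_j$ is $2T$ or $2O$. Then $x_j,r_j\in O_2(K_j)=Q_8$ and $a_j^3=1$. If $r_j\ne1$, then $a_j$ has order three and its centralizer is cyclic of order six, so $c_j=\pm1$. All claims follow coordinatewise. ∎

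By Lemmas 10 and 11, **every odd-order subgroup of a group in $\mathcal T_2$ is abelian**.

### B.2 Groups generated by rotations of odd order

We use two classifications. First, by Lange and Mikhaîlova (2016, Thm. 1, Lem. 7 and Prop. 9), a finite irreducible group generated by rotations in dimension $d\ge5$ is one of the following:

- (a) the orientation-preserving subgroup of an irreducible Weyl group;
- (b) an irreducible unitary reflection group, viewed as a real group;
- (c) an imprimitive group permuting the summands of an orthogonal decomposition into planes;
- (d) one of two groups isomorphic to $S_6$ and $W^+(E_6)\times\mathbb Z_2$;
- (e) a group all of whose rotations have order two.

Second, among the primitive unitary reflection groups of rank at least three, only $G_{25}$, $G_{26}$ and $G_{32}$ contain reflections of order greater than two, and those reflections have order three (Shephard and Todd, 1954; Lehrer and Taylor, 2009). Here $G_{26}\cong G_{25}\times\mathbb Z_2$ and $G_{32}\cong\mathbb Z_3\times Sp(4,3)$. The group $G_{25}\cong3^{1+2}\rtimes SL(2,3)$ has a characteristic chief series with factors of orders $3,9,2,4,3$.

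**Lemma 12.** *Let $p$ be an odd prime and $d\ge5$. Let $N\subset SO(d)$ be finite, irreducible and generated by rotations of $p$-power order. Then $p=3$, and either $N$ has no composition factor of odd prime order, or $N$ is $G_{25}$ or $G_{32}$.*

*Proof.* Case (e) is impossible. So are (d) and $G_{26}$, because $N$ has no subgroup of index two. A rotation cannot cycle three or more orthogonal planes, since that requires $\operatorname{rank}(\mathbf R-\mathbf I)\ge4$. Irreducibility therefore excludes (c) and the imprimitive groups in (b).

In case (a), traces are integers, which forces $p=3$. The composition factors of irreducible Weyl groups of rank at least five are $\mathbb Z_2$ or nonabelian. ∎

**Lemma 13 (Components).** *Let $\Gamma$ be a cover witnessing $G\in\mathcal T_2$, and let $p$ be an odd prime. Let $N\trianglelefteq\Gamma$ be generated by the thin $p$-elements. Let $V\subset\pi(N)$ be a minimal normal subgroup of $G$. Then some head contains mutually orthogonal subspaces $W_1,\dots,W_k$, permuted transitively by $\Gamma$, with the following properties.*

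1. *$N$ acts on $\bigoplus W_i$ as $N_1\times\dots\times N_k$, where $N_i\subset SO(W_i)$ is irreducible and generated by rotations of $p$-power order.*
2. *Each thin $p$-element acts nontrivially on at most one $W_i$.*
3. *Let $\Gamma_1$ be the stabilizer of $W_1$. There is a $\Gamma_1$-chief factor $U_1$ of $N_1$, with conjugates $U_i$, such that $V$ is $\Gamma$-isomorphic to a $\Gamma$-chief factor of $\prod U_i$.*

*Proof.* In each head, consider the planes of the generators of $N$, and join two planes if they are not orthogonal. The spans of the connected components are mutually orthogonal and are permuted by $\Gamma$.

A rotation of odd order is irreducible on its plane. So an invariant subspace either contains that plane or is orthogonal to it, and each span is irreducible by connectedness. This gives parts 1 and 2 for every orbit of spans.

The group $N$ is a subdirect product of its images on these orbits, and $V$ is a $\Gamma$-chief factor of $N$. Part 3 follows from the Jordan–Hölder theorem for groups with operators. ∎

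Note that $\pi(N)$ contains every $p$-element of $G$. We write $d=\dim W_1$.

### B.3 Chief factors of odd order

**Proposition 14.** *Let $G\in\mathcal T_2$, and let $V$ be a chief factor of odd order $p^a$. Then $Q=G/C_G(V)$ embeds in $B_2$ in such a way that $V$ is a submodule of $\mathbb F_p^2$.*

**Proof idea.** We find $V$ as a composition factor of an orthogonal $\mathbb F_p$-module on which thin elements remain thin. We then pass to a real representation of $Q$, whose dimension is bounded by Lemma 15 below.

*Proof.* After passing to a quotient, $V$ is minimal normal. Odd-order subgroups are abelian, so every element of odd order centralizes $V$. Thus $Q$ is a 2-group.

Apply Lemma 13 with this $p$. Since $N$ centralizes $V$, Clifford's theorem shows that $N_1$ centralizes $U_1$.

*Step 1: One component.* We construct a $\Gamma_1$-module $M_1\supset U_1$ with an invariant nondegenerate symmetric bilinear form and the following property:

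(∗) If $\gamma\in\Gamma_1$ and $\gamma-1$ has rank $e\le2$ on $W_1$, then $\gamma^2=1$ and $\operatorname{rank}(\gamma-1)\le e$ on $M_1$.

Say that $U_1$ has *sign type* if it has order $p$ and $\Gamma_1$ acts by $\pm1$. In that case $M_1=U_1$ works. Sign type holds if $d=2$, since $N_1\subset SO(2)$. It also holds if $d\ge5$: by Lemma 12, $N_1$ is $G_{25}$ or $G_{32}$, and the central factor $U_1$ has order three.

Let $d\in\{3,4\}$. Regard the image $\bar\Gamma_1$ of $\Gamma_1$ on $W_1$ as a subgroup of $O(4)$, adding a fixed coordinate if necessary. Choose a Sylow $p$-subgroup $P$ of $N_1$ containing a rotation, with plane $\Pi$. Since $P$ is abelian of odd order, it lies in the torus $SO(\Pi)\times SO(\Pi^\perp)$.

Every rotation in this torus has plane $\Pi$ or $\Pi^\perp$. So $L=N_{\bar\Gamma_1}(P)$ permutes these two planes, and acts on the torus through a homomorphism $b:L\to B_2$. In the notation of (3), each $\gamma\in L$ is a torus element times $\widehat{b(\gamma)}$. Hence
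$$\det\gamma=\det b(\gamma)\cdot\det|b(\gamma)|.\tag{4}$$

The Frattini argument gives $\bar\Gamma_1=N_1L$. Thus $U_1$ is an irreducible $L$-section of $P$, and so a constituent of the module $\mathbb F_p^2$ defined by $b$. If $b(L)$ has no element of order four, then $U_1$ has sign type.

Otherwise $b(L)$ is $\mathbb Z_4$ or $B_2$, and it acts faithfully on $U_1$. Since $N_1$ centralizes $U_1$, the map $b$ extends to $\bar\Gamma_1$ with $N_1$ in its kernel. Equation (4) persists because $N_1\subset SO(4)$.

Take $M_1=\mathbb F_p^2$ with the standard form. By (4), a rotation cannot map to an element of order four, and a reflection cannot map to $-\mathbf I$. This proves (∗).

*Step 2: All components.* Let $M=\bigoplus M_i$ be the $\Gamma$-module induced from $M_1$. It has an invariant nondegenerate symmetric form, and $V$ is one of its composition factors. We claim that every thin $\sigma$ satisfies
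$$\sigma^2=1\quad\text{and}\quad\operatorname{rank}(\sigma-1)\le2\quad\text{on }M.\tag{5}$$

If $\sigma$ preserves every $W_i$, the ranks add and (∗) applies. If it moves some $W_i$, then $\sigma-1$ is injective on $W_i$. Thinness then forces $d=2$, and forces $\sigma$ to be an involution that exchanges two components and fixes the others pointwise. As $\dim M_i=1$ in this case, (5) follows.

*Step 3: A real representation.* Extend scalars to $\overline{\mathbb F}_p$, and choose an irreducible constituent $V'$ of $V$. It is faithful for $Q$, since the constituents are Galois conjugate. As $p\nmid|Q|$, its Brauer character $\chi$ is an ordinary irreducible character. Let $\rho$ be the real irreducible representation containing $\chi$.

If $\chi$ has real type, then $\rho$ has character $\chi$. Otherwise $\rho$ has character $\chi+\bar\chi$, and $V'$ has no invariant nondegenerate symmetric form. In the latter case we use a standard duality argument.

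Choose a maximal totally isotropic submodule $J\subset M$. Then $J^\perp/J$ is a sum of nondegenerate irreducible modules, and $M/J^\perp\cong J^*$. So $V'$ occurs in one of $J$ and $M/J^\perp$, and its dual occurs in the other.

The rank of an endomorphism is at least the sum of its ranks on the factors of an invariant filtration. Apply (5) to a thin lift of $g^2$. In both cases we obtain $\rho(g)^4=\mathbf I$ and $\operatorname{rank}(\rho(g)^2-\mathbf I)\le2$.

By Lemma 15, $\rho$ is equivalent to a representation into $B_2$, after adding a trivial summand if necessary. Its reduction modulo $p$ has $V'$ as a constituent. By Maschke's theorem, it contains $V$. ∎

**Lemma 15.** *Let $Q\subset O(n)$ be a finite irreducible group with $g^4=\mathbf I$ and $\operatorname{rank}(g^2-\mathbf I)\le2$ for all $g\in Q$. Then $n\le2$. If $n=2$, then $Q$ is conjugate to a subgroup of $B_2$.*

*Proof.* The last claim follows from the list of finite subgroups of $O(2)$.

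Suppose $n>2$. Then $Q$ is a nonabelian 2-group in which no element squares to $-\mathbf I$. Its center is cyclic by Schur's lemma, and therefore equals $\{\pm\mathbf I\}$. Choose $x$ whose image in $Q/\{\pm\mathbf I\}$ is central of order two. Then $x^2=\mathbf I$, and $C=C_Q(x)$ has index two.

Every $y\notin C$ anticommutes with $x$ and exchanges its two eigenspaces, so $n$ is even. Also $(xy)^2=-y^2$. Hence both $y^2-\mathbf I$ and $y^2+\mathbf I$ have rank at most two, which forces $n=4$.

Since $y$ is conjugate to $-y$, its eigenvalues are $1,-1,i,-i$. So $\det y=-1$ for all $y\notin C$, and consequently $C\subset SO(4)$.

Irreducibility of $Q$ makes $C$ irreducible on each eigenplane of $x$. Some $g\in C$ is therefore a quarter-turn on the first plane. On the second it has determinant one and square $\mathbf I$, so it equals $\pm\mathbf I$ there. Then $(g\cdot ygy^{-1})^2=-\mathbf I$, a contradiction. ∎

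### B.4 The other chief factors

**Proposition 16.** *Let $V$ be a chief factor of 2-power order of $G\in\mathcal T_2$. Then $|V|\le4$. In particular, $\bar G=G/C_G(V)$ embeds in $S_3$.*

*Proof.* Assume that $V$ is minimal normal and $\bar G\ne1$. Since $O_2(\bar G)=1$, some odd prime divides $|\bar G|$. For any such prime $p$ we have $V=[V,\pi(N)]\subset\pi(N)$, so Lemma 13 applies.

Now $N_i$ has no nonzero fixed vector in $U_i$, and it acts trivially on the other summands. A nonzero submodule of $\bigoplus U_i$ therefore meets, and hence contains, some $U_i$. It follows that $V\cong\bigoplus U_i$.

*The action of a rotation.* We claim that $p=3$, and that each rotation of 3-power order in $N_1$ acts on $U_1$ either trivially, or with order three and without nonzero fixed vectors.

If $d\le4$, take the odd-order lifts to $SU(2)^2$ of all rotations of $p$-power order in $N_1$. The two coordinate groups they generate are cyclic, $2T$ or $2I$. Each irreducible $N_1$-summand of $U_1$ is a noncentral 2-chief factor of one of these groups. The only possibility is $Q_8/\{\pm1\}$ in $2T$, so $p=3$. By (R), the lift of a rotation is nontrivial in both coordinates, and the claim follows.

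If $d\ge5$, then $p=3$ by Lemma 12. Thus in every case 3 is the only odd prime dividing $|\bar G|$, and $\bar G$ is solvable by Burnside's theorem. The image of $N_1$ on $U_1$ is then a nontrivial solvable group generated by 3-elements, so it has a quotient $\mathbb Z_3$. Since $G_{32}$ has no noncentral 2-chief factor, Lemma 12 leaves $N_1=G_{25}$ and $|U_1|=4$. The claim again follows.

*There is one component.* By Lemma 13(2), each 3-element of $\bar G$ acts nontrivially on at most one $U_i$. If $k>1$, take nontrivial 3-elements supported on $U_1$ and on $U_2$. They commute, and their product is a 3-element acting on both summands. Hence $k=1$.

A Sylow 3-subgroup of $\bar G$ is now abelian of exponent three and acts freely on $V\setminus\{0\}$. It therefore has order three. So the self-centralizing subgroup $F(\bar G)$ is $\mathbb Z_3$. This gives $\bar G\subset S_3$ and $|V|=4$. ∎

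**Proposition 17.** *Every nonabelian chief factor $V$ of $G\in\mathcal T_2$ is $A_5$, and $G/C_G(V)\cong A_5$.*

*Proof.* *Simple groups.* Let $S\in\mathcal T_2$ be nonabelian simple. By Burnside's theorem, some prime $p\ge5$ divides $|S|$. Apply Lemma 13 with $G=V=S$. Lemma 12 gives $d\le4$. So $S$ is a composition factor of a finite subgroup of $SO(4)$, and $S\cong A_5$.

*The group $S_5$ is not in $\mathcal T_2$.* As in Siems et al. (2026), compare $c=(12345)$ with $c'=(12)c(12)$. These elements generate $A_5$ and are not conjugate in $A_5$. If $S_5\in\mathcal T_2$, they have conjugate thin lifts of 5-power order.

By the proof of Lemma 10 and (R), there is then a finite group $K=\langle l,l'\rangle\subset SU(2)^s$ mapping onto $A_5$. Here $l\mapsto c$, $l'\mapsto c'$, and $\operatorname{Re}l_j=\operatorname{Re}l'_j$ for all $j$.

This map factors through one coordinate. Otherwise all coordinate kernels would map onto $A_5$, and so would their iterated commutator, which is trivial. That coordinate group must be $2I$. So $c$ and $c'$ are icosahedral rotations through the same angle, and hence conjugate in $A_5$, a contradiction.

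*The action on $V$.* Assume $V=A_5^k$ is minimal normal. Since $S_5=\operatorname{Aut}(A_5)$ does not divide $G$, the normalizer of each factor induces inner automorphisms on it.

If $k>1$, some $g$ cycles a prime number $q$ of factors. After multiplying $g$ by an element of one of them, we may assume that $g^q$ centralizes these $q$ factors. So $A_5\wr\mathbb Z_q$ divides $G$. For $q=2$, this group contains $S_5$ by Kaloujnine–Krasner. For odd $q$, it contains the nonabelian odd-order group $\mathbb Z_3\wr\mathbb Z_q$. Both are impossible. ∎

### B.5 Assembling the group

**Lemma 18.** *If $G\in\mathcal T_2$ and $O_2(G)=1$, then $G=A_5^r\times(A\rtimes Q)$, where $A$ is abelian of odd exponent $m$ and $Q$ is a 2-group acting faithfully on $A$. Moreover, $A\rtimes Q$ embeds in a power of $D_m\wr\mathbb Z_2$.*

*Proof.* Let $E$ be the product of the subnormal quasisimple subgroups of $G$. By Proposition 17, each of these is $A_5$ or $SL(2,5)$, so $Z(E)\subset O_2(G)=1$. The same proposition gives $E=A_5^r$ and $G=E\times C$ with $C=C_G(E)$.

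The generalized Fitting subgroup of $C$ is $A=F(C)$, so $A$ is self-centralizing in $C$. It has odd order. Since odd-order subgroups are abelian, $A$ is abelian and contains all odd-order elements of $C$. Hence $C=A\rtimes Q$ as stated.

Every minimal normal subgroup $V$ of $C$ lies in $A$. Proposition 14 gives a homomorphism $Q\to B_2$ and an equivariant embedding $V\to\mathbb F_p^2\subset\mathbb Z_m^2$. Extend this embedding to a homomorphism $A\to\mathbb Z_m^2$, using that $\mathbb Z_m$ is self-injective. Averaging over $Q$ makes the extension equivariant.

We obtain a homomorphism $C\to\mathbb Z_m^2\rtimes B_2$ that is injective on $V$. The product of these maps over all $V$ is injective. ∎

*Proof of Theorem 2.* Lemma 9 gives $G\in\mathcal T_2$. Since $\Phi_2(G)=O_2(G)\cap\Phi(G)$, it suffices to embed $G/O_2(G)$ and $G/\Phi(G)$. Lemma 18 handles the first.

The second is a subdirect product of primitive permutation groups $X\in\mathcal T_2$. If $X$ has an abelian minimal normal subgroup, that subgroup is self-centralizing and complemented. Propositions 14 and 16 then embed $X$ in $D_p\wr\mathbb Z_2$ for an odd prime $p$, or in $S_4$. Otherwise the socle of $X$ has trivial centralizer, and Proposition 17 embeds $X$ in a power of $A_5$.

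Taking a common odd multiple $m$ proves (2). Sufficiency follows from Theorem 1. ∎

**Lemma 19.** *Let $G\in\mathcal T_2$ have solvable radical $R$, and let $E$ be the last term of its derived series. Then $G$ is a quotient of $E\times R$, and $E$ is a quotient of some $SL(2,5)^r$.*

*Proof.* The radical is the intersection of the centralizers of the nonabelian chief factors. Proposition 17 gives $G/R\cong A_5^r$, so $G=ER$.

By Propositions 14 and 16, $G$ acts on each abelian chief factor through a solvable group. So $E$ centralizes every chief factor inside $R$, and therefore induces a nilpotent group of automorphisms of $R$. Being perfect, $E$ centralizes $R$.

Thus $E$ is a perfect central extension of $A_5^r$. The universal such extension is $SL(2,5)^r$. ∎

*Proof of Corollary 3.* Parts 1 and 2 follow from Lemmas 9–11, Lemma 19 and Theorem 1. Part 1 excludes $F_{21}$.

Every group of order at most 20, apart from $A_4$ and $F_{20}$, has an abelian subgroup of index at most two. Lemma 5 covers these groups, and $A_4\in\mathcal Q$. A quarter-turn in $B_2$ has eigenvalue $2$ on $\mathbb F_5^2$, so $F_{20}\subset\mathbb Z_5^2\rtimes B_2$. ∎

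*Remark.* Every 2-group satisfies (2), but not every 2-group is trackable. Let $Y=\langle x,y\rangle$ be a finite 2-group with $[x^2,y^2]\ne1$. In $Y\wr\mathbb Z_2$, the elements $(x,x)$ and $(y,y)$ are squares and generate a copy of $Y\notin\mathcal Q$. Lemma 10 excludes this wreath product.

## C Two reflections per token

**Proposition 20.** *$\mathcal T_1\subset\mathcal Q$.*

*Proof.* Let $G\in\mathcal T_1$. By Lemma 19, we may assume that $G$ is solvable. By Lemma 10, every two-generator subgroup of a divisor of $G$ lies in $\mathcal Q$.

*Step 1: The normalizer of the odd part.* Put $P=O_2(G)$, and write $G/P=\bar A\rtimes Q$ as in Lemma 18. For $g\in Q$ and $v\in\bar A$, apply Lemma 11(2) to $\langle g,v\rangle$. By coprime action, $g^2$ centralizes $v$. Hence $Q$ is elementary abelian.

Lift $\bar A$ to a subgroup $A$ of odd order. By Schur–Zassenhaus and the Frattini argument, $G=PN$ with $N=N_G(A)=A\rtimes S$ for a 2-group $S$. The squares of $S$ centralize $A$, and they commute with each other by Lemma 11(1). So $N\in\mathcal Q$ by Lemma 5.

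Call $a\in A$ *homogeneous* if each element of $N$ conjugates it to $a^{\pm1}$. Homogeneous elements generate $A$, because $N$ acts on $A$ through an elementary abelian 2-group.

*Step 2: A central decomposition of $P$.* Let $a\in A$, and let $c$ be a 2-element commuting with $a$. For $x\in P$, the group $\langle ac,x\rangle$ contains both $a$ and $c$. Lemma 11(3) gives
$$c\text{ centralizes }[P,a],\qquad a^3\text{ centralizes }P.\tag{6}$$

Suppose $X\subset P$ is $N$-invariant and $a$ is homogeneous. Coprime action gives $X=[X,a]\,C_X(a)$. Both factors are $N$-invariant, and they commute by (6).

Repeating this splitting writes $P$ as a product of pairwise commuting $N$-invariant subgroups $X$, each satisfying $[X,a]\in\{1,X\}$ for every homogeneous $a$. Each $X$ is normal in $G$. Moreover, $G$ is a quotient of $(\prod X)\rtimes N$, which embeds in $\prod(X\rtimes N)$. It remains to prove that each $X\rtimes N$ lies in $\mathcal Q$.

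If $A$ centralizes $X$, then $X\trianglelefteq N$, and $X\rtimes N$ embeds in $N\times N$. Otherwise, fix a homogeneous $a$ with $[X,a]=X$, and put $\bar N=N/C_N(X)$. Since $X\rtimes N$ embeds in $(X\rtimes\bar N)\times N$, it suffices to treat $X\rtimes\bar N$.

*Step 3: $\bar N$ is $\mathbb Z_3$ or $S_3$.* Choose a chief factor $X/X_0$ of $G$. By Proposition 16, $G$ acts on it through a subgroup of $S_3$.

Let $a'$ be another homogeneous element with $[X,a']=X$. After inverting $a'$ if necessary, $a$ and $a'$ act on $X/X_0$ as the same element of order three. So each element of $N$ inverts both or centralizes both. Thus $a^{-1}a'$ is homogeneous. It acts trivially on $X/X_0$, and therefore centralizes $X$.

So $A$ acts on $X$ through $\langle a\rangle$. By (6), $a^3$ and $C_S(a)$ act trivially, which proves the claim.

*Step 4: The structure of $X$.* By (6), $Z=C_X(a)$ is central in $X$. The element $a$ has no nontrivial fixed point on $V=X/Z$. Hence every coset of $Z$ contains some $r=[x,a]$ with $x\in X$.

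Lemma 11(3), applied to $\langle a,x\rangle$, gives $r^2\in Z$ and $r^4=1$. So $V$ is elementary abelian. The elements $r$ generate $X$, and their squares and commutators are central of order at most two. Thus $\Phi(X)$ is elementary abelian and lies in $Z$.

Since $[X,a]=X$, the element $a$ has no nontrivial fixed point on $X/\Phi(X)$. Therefore $Z=\Phi(X)$. In particular, $Z$ is generated by squares, and $x^2$ depends only on $xZ$.

We next show that $N$ centralizes $Z$. By Step 3, only an element $t\in S$ that inverts $a$ needs checking. For $x\in X$, the group $Y=\langle tx,a\rangle$ contains
$$y=(tx)a(tx)^{-1}a=t[x,a]t^{-1}\in X\cap Y\subset O_2(Y).$$
By Lemma 11(3), $[y,a]^2$ commutes with $tx$, and hence with $t$. As $x$ varies, $[y,a]$ meets every coset of $Z$. So $t$ centralizes all squares in $X$.

*Step 5: Reduction to $GL(2,3)$.* Since $a$ has no nonzero fixed vector, $V$ is a vector space over $\mathbb F_4$, on which any involution of $\bar N$ acts semilinearly. Hence $V\cong U^k$ for the natural $\bar N$-module $U=\mathbb F_2^2$, and $V\rtimes\bar N\subset S_4^k$. This settles the case $Z=1$.

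Otherwise, $X\rtimes\bar N$ is a subdirect product of its quotients by index-two subgroups of $Z$. We may therefore assume $|Z|=2$. Squaring then defines a nonzero invariant quadratic form $q:V\to\mathbb F_2$.

Let $q_0$ be the squaring form of $Q_8$ on $U$, and let $b_0$ be its polar form. The only invariant quadratic forms on $U$ are $0$ and $q_0$. Every invariant bilinear form on $U$ equals
$$b_0(u,fv)=q_0(u+fv)+q_0(u)+q_0(fv)$$
for an equivariant endomorphism $f$. Expanding $q$ over the summands of $U^k$ gives $q=\sum_{i=1}^s q_0\circ\ell_i$, with $s\ge1$ and equivariant linear maps $\ell_i:V\to U$.

Let $\bar N$ act on $Q_8$ as it does in $GL(2,3)=Q_8\rtimes S_3$, and form
$$F=\{(x,y_1,\dots,y_s)\in X\times Q_8^s:\ y_i\{\pm1\}=\ell_i(xZ)\text{ for all }i\}.$$
Let $F_0$ be the kernel of the product map $Z\times\{\pm1\}^s\to\mathbb Z_2$. The squaring form of $F/F_0$ is $q+\sum q_0\circ\ell_i=0$. So $F/F_0$ is elementary abelian, and it splits $\bar N$-equivariantly as $[F/F_0,a]\times\mathbb Z_2$.

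Let $F_1\subset F$ be the preimage of the first factor. It has index two and meets $Z\times\{\pm1\}^s$ in $F_0$. In particular, $F_1$ does not contain the element $-1$ of the first copy of $Q_8$, so it projects onto $X$. It also meets $Z$ trivially, which gives an embedding
$$F_1\rtimes\bar N\ \hookrightarrow\ (V\rtimes\bar N)\times GL(2,3)^s.$$
Since $GL(2,3)\subset U(2)\subset SO(4)$, the right-hand side lies in $\mathcal Q$. Hence so does $X\rtimes\bar N$. ∎

*Proof of Theorem 4.* Theorem 1 shows that statement 3 implies statements 1 and 2. For the converses, we check the hypothesis of Lemma 9 with $j=1$.

A Gated DeltaProduct$_2$ transition differs from $\alpha\mathbf I$ by a matrix of rank at most two, where $\alpha\in[0,1]$. So it has at most two unimodular eigenvalues other than $1$.

A CKDA transition $(\mathbf I-\beta\mathbf k\mathbf k^\top)\mathbf D$ is a contraction, so its unimodular eigenvalues are semisimple. A corresponding eigenvector $x$ satisfies $\|\mathbf Dx\|=\|x\|$. Hence $\mathbf Dx=\mathbf D'x$, where $\mathbf D'$ is the sign matrix of $\mathbf D$, with $\operatorname{sign}(0)=1$.

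If the eigenvalue is not $1$, then $x$ lies in the image of $(\mathbf I-\beta\mathbf k\mathbf k^\top)\mathbf D'-\mathbf I$. This image has dimension at most two when $\mathbf D$ has at most one negative entry.

In both cases $G\in\mathcal T_1\subset\mathcal Q$. Finally, one CKDA layer tracks $F_{20}$ by Corollary 3, whereas $F_{20}\notin\mathcal Q$ by Lemma 11(2). ∎
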